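# A Short Convergence Proof for Newton's Method for Normalized Equilibria in the Generalized Nash Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Heusinger, Kanzow and Fukushima compute normalized equilibria of a generalized Nash game by applying a nonsmooth Newton method to a regularized fixed point equation. For twice continuously differentiable games with player-convex costs and convex shared constraints, they proved local superlinear convergence under the constant rank constraint qualification and a second-order condition. The rate is quadratic if the second derivatives are locally Lipschitz continuous. We give a shorter proof of this theorem under the same assumptions. One identity expresses the error after a Newton step through a Taylor remainder of a smooth Karush-Kuhn-Tucker system. As a result, the proof needs no implicit function theorem, no piecewise smoothness of the fixed point map, and no convergence theory for nonsmooth equations.

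**Key Words:** Generalized Nash equilibrium problem; Normalized equilibrium; Nonsmooth Newton method; Computable generalized Jacobian; Constant rank constraint qualification; Local convergence

## 1 Introduction

In a *generalized Nash equilibrium problem* (GNEP) with shared constraints, a vector $x=(x^1,\dots,x^N)\in\mathbb R^n$ is divided among $N$ players. Player $\nu$ takes the blocks $x^{-\nu}$ of the other players as given and solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X,$$

where the set $X$ is the same for everyone. A point that solves all these problems with one common vector of Lagrange multipliers is a *normalized equilibrium* in the sense of Rosen [16].

Von Heusinger, Kanzow and Fukushima [8] describe normalized equilibria as fixed points of the solution map $y_\alpha$ of a strongly convex program. They solve $y_\alpha(x)-x=0$ by a Newton method that uses a computable generalized Jacobian, a notion due to Sun, Fukushima and Qi [18]. A globalized version appears in [6]. Their main result [8, Theorem 4.5] gives fast local convergence for smooth convex data under the constant rank constraint qualification (CRCQ) and a second-order condition. The multipliers need not be unique or strictly complementary.

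The only proof of this result known to us goes through the piecewise smoothness of $y_\alpha$. It constructs a smooth implicit function for each admissible set of active constraints, and then shows that $y_\alpha$ agrees with these functions at the appropriate points. From this it derives the approximation property required by the nonsmooth Newton method of Kojima and Shindo [11]. It also invokes theorems of Hogan [9] and Janin [10]. Related piecewise smoothness results are available in [14, 15], but quoting such a result only moves the work elsewhere.

The aim of this paper is to show that the implicit functions are unnecessary. Together with $y=y_\alpha(x)$ and a multiplier $\lambda$, the current iterate $x$ forms an exact zero $z=(x,y,\lambda)$ of an explicit smooth map $\phi$. The equilibrium gives a second zero $z^*$ of the same map. Hence $\phi'(z)(z-z^*)$ is a pure Taylor remainder. The error after the Newton step is obtained from this remainder by solving a linear system with bounded inverse. All we need to know about the regularity of $y_\alpha$ is the bound $\|y_\alpha(x)-x^*\|=O(\|x-x^*\|)$, which follows directly from strong convexity.

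This point of view has precedents. The closest is the scheme of Lewis and Wylie [13], which intersects the tangent space of one manifold with a second manifold and returns to the first by a Lipschitz map. Their theorem concerns a fixed pair of transversal $C^2$ manifolds, whereas our map $\phi$ is only $C^1$ and may change from step to step. The semismooth\* Newton method of Gfrerer and Outrata [7] also linearizes at a nearby point of a graph, and its implementation for constraint systems in [7] assumes nondegeneracy; see also [4]. Passing between a reduced equation and a larger explicit system is familiar from nonlinear elimination [12] and lifted Newton methods [1]. Our contribution is to use these ideas for a direct proof of the theorem of [8]. None of the results just mentioned is assumed. Apart from calculus and elementary convexity, we use only Carathéodory's theorem for cones.

Section 2 introduces the fixed point map and proves the bound on it. Section 3 relates the computable generalized Jacobian to $\phi$. Section 4 proves the convergence theorem, and Section 5 compares the two proofs.

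Concerning notation, $h'$ is the Jacobian of a map $h$ and $\nabla h$ is its transpose. For an index set $J$, we write $g_J=(g_i)_{i\in J}$, so that $\nabla g_J$ has the columns $\nabla g_i$, $i\in J$. A multiplier indexed by $J$ is identified with its extension by zeros. If $J=\emptyset$, all terms and blocks indexed by $J$ are omitted. Statement and equation numbers in [8] refer to the preprint version.

## 2 Normalized Equilibria as Fixed Points

The following assumption, taken from [8], is in force in all that follows.

**Assumption 2.1**

*(a) The set $X=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\}$ is nonempty, and each $g_i:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable.*

*(b) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and convex in $x^\nu$.*

Fix $\alpha>0$ and put

$$\psi_\alpha(x,y):=\sum_{\nu=1}^N\Big[\theta_\nu(y^\nu,x^{-\nu})+\frac\alpha2\|y^\nu-x^\nu\|^2\Big],\qquad p(x,y):=\nabla_y\psi_\alpha(x,y).$$

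The map $p$ is continuously differentiable and has the blocks

$$p^\nu(x,y)=\nabla_{x^\nu}\theta_\nu(y^\nu,x^{-\nu})+\alpha(y^\nu-x^\nu).\tag{1}$$

For every $x\in\mathbb R^n$, feasible or not, the function $\psi_\alpha(x,\cdot)$ is strongly convex with modulus $\alpha$. It therefore has a unique minimizer $y_\alpha(x)$ over $X$. The Karush-Kuhn-Tucker (KKT) conditions of this minimization problem are

$$p(x,y)+\nabla g(y)\lambda=0,\qquad \lambda\ge0,\quad g(y)\le0,\quad \lambda^Tg(y)=0.\tag{2}$$

A point $x^*$ is a *normalized equilibrium* (NoE) if (2) holds with $x=y=x^*$ and some $\lambda\in\mathbb R^m$. By (1), this says that the KKT conditions of all players hold with a common multiplier. Since KKT conditions are sufficient in convex programming, every NoE satisfies $y_\alpha(x^*)=x^*$.

The next estimate is a standard use of strong monotonicity, as in [5].

**Lemma 2.2** *If $x^*$ is a NoE, then $\|y_\alpha(x)-x^*\|=O(\|x-x^*\|)$ as $x\to x^*$.*

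**Proof.** Let $y=y_\alpha(x)$. The optimality of $y$ and of $x^*=y_\alpha(x^*)$ over the convex set $X$ gives

$$p(x,y)^T(y-x^*)\le 0\le p(x^*,x^*)^T(y-x^*).$$

Hence, by strong convexity,

$$\alpha\|y-x^*\|^2\le\big(p(x,y)-p(x,x^*)\big)^T(y-x^*)\le\big(p(x^*,x^*)-p(x,x^*)\big)^T(y-x^*).$$

Thus $\alpha\|y-x^*\|\le\|p(x^*,x^*)-p(x,x^*)\|=O(\|x-x^*\|)$. □

## 3 The Computable Generalized Jacobian and the KKT System

Let $I_0(x):=\{i\mid g_i(y_\alpha(x))=0\}$, and let $\mathcal M(x)$ be the set of all $\lambda$ that satisfy (2) with $y=y_\alpha(x)$. As in [8], the family $\mathcal B(x)$ consists of the sets $J\subseteq I_0(x)$ such that $\nabla g_J(y_\alpha(x))$ has full column rank and some $\lambda\in\mathcal M(x)$ vanishes outside $J$.

For $J\subseteq\{1,\dots,m\}$, consider the continuously differentiable map

$$\phi_J(x,y,\lambda):=\begin{pmatrix}p(x,y)+\nabla g_J(y)\lambda\\ g_J(y)\end{pmatrix},\qquad (x,y,\lambda)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{|J|}.$$

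The definition of $\mathcal B(x)$ can then be restated as

$$J\in\mathcal B(x)\iff\begin{cases}\nabla g_J(y_\alpha(x))\text{ has full column rank, and}\\ \phi_J(x,y_\alpha(x),\lambda)=0\text{ for some }\lambda\ge0.\end{cases}\tag{3}$$

Whenever $\nabla g_J(y)$ has full column rank, the equation $p(x,y)+\nabla g_J(y)\lambda=0$ forces $\lambda$ to equal

$$\Lambda_J(x,y):=-\big(\nabla g_J(y)^T\nabla g_J(y)\big)^{-1}\nabla g_J(y)^Tp(x,y).$$

The function $\Lambda_J$ is continuously differentiable on the open set where this rank condition holds. For $J\in\mathcal B(x)$, the zero of $\phi_J$ in (3) is therefore

$$z_J(x):=\big(x,\ y_\alpha(x),\ \Lambda_J(x,y_\alpha(x))\big).$$

**Definition 3.1** *The CRCQ holds at $\bar y\in X$ if there is an open neighbourhood of $\bar y$ on which $\nabla g_J$ has constant rank for every $J$ with $g_J(\bar y)=0$.*

Inactive constraints stay inactive under small perturbations. Hence the CRCQ at $\bar y$ implies the CRCQ at all nearby points of $X$.

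The first lemma ensures that there is an index set to choose. It is a known consequence of [10]. For completeness we prove it by the penalty argument from the theory of sequential optimality conditions [2, 3]. We use Carathéodory's theorem [17, Corollary 7.1i]: a nonnegative combination of finitely many vectors is also a nonnegative combination of a linearly independent, possibly empty, subfamily.

**Lemma 3.2** *If the CRCQ holds at $y=y_\alpha(x)$, then $\mathcal B(x)\ne\emptyset$.*

**Proof.** For $k\in\mathbb N$, let $w^k$ minimize the strongly convex function

$$w\mapsto\psi_\alpha(x,w)+k\sum_{i=1}^m\max\{0,g_i(w)\}^2$$

over $\mathbb R^n$. The minimal value is at most $\psi_\alpha(x,y)$. Since $\psi_\alpha(x,\cdot)$ is coercive, $\{w^k\}$ is bounded, and each accumulation point $w$ is feasible with $\psi_\alpha(x,w)\le\psi_\alpha(x,y)$. Hence $w^k\to y$.

For large $k$, the constraints outside $I_0(x)$ are inactive at $w^k$. Stationarity then shows that $-p(x,w^k)$ is a nonnegative combination of the vectors $\nabla g_i(w^k)$, $i\in I_0(x)$. By Carathéodory's theorem,

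$$p(x,w^k)+\nabla g_J(w^k)\lambda^k=0,\qquad\lambda^k\ge0,$$

where $J\subseteq I_0(x)$ and $\nabla g_J(w^k)$ has full column rank. Pass to a subsequence on which $J$ is constant. By the CRCQ, $\nabla g_J(y)$ has full column rank, so $\lambda^k=\Lambda_J(x,w^k)\to\Lambda_J(x,y)$. The limit satisfies the conditions in (3). □

We next compare $z_J(x)$ with the corresponding point at an equilibrium. Let $S_J:=\{x\in\mathbb R^n\mid J\in\mathcal B(x)\}$.

**Lemma 3.3** *Let $x^*$ be a NoE at which the CRCQ holds, and suppose that $x^*$ lies in the closure of $S_J$. Then $J\in\mathcal B(x^*)$, and*

$$\|z_J(x)-z_J(x^*)\|=O(\|x-x^*\|)\qquad\text{as }x\to x^*,\ x\in S_J.$$

**Proof.** Let $x\to x^*$ in $S_J$. By Lemma 2.2, $y_\alpha(x)\to x^*$, so $g_J(x^*)=0$. The CRCQ transfers the full column rank of $\nabla g_J(y_\alpha(x))$ to $\nabla g_J(x^*)$. Thus $\Lambda_J$ is Lipschitz continuous near $(x^*,x^*)$, and Lemma 2.2 gives

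$$\|z_J(x)-z^*\|=O(\|x-x^*\|),\qquad z^*:=\big(x^*,x^*,\Lambda_J(x^*,x^*)\big).$$

In the limit, $\phi_J(z^*)=0$ and $\Lambda_J(x^*,x^*)\ge0$. By (3), $J\in\mathcal B(x^*)$ and $z^*=z_J(x^*)$. □

We turn to derivatives. At $z=(x,y,\lambda)$ we have

$$\phi_J'(z)=\begin{pmatrix}-A&C&D\\0&D^T&0\end{pmatrix},\tag{4}$$

where, with $p'_x$ and $p'_y$ denoting the partial Jacobians of $p$,

$$A:=-p'_x(x,y),\qquad C:=p'_y(x,y)+\sum_{i\in J}\lambda_i\nabla^2g_i(y),\qquad D:=\nabla g_J(y).$$

Let $J\in\mathcal B(x)$ and evaluate these matrices at $z_J(x)$. Then $D$ has full column rank, and $C$ is symmetric positive definite by convexity and $\lambda\ge0$. We may therefore define

$$G_J(x):=C^{-1}A-C^{-1}D(D^TC^{-1}D)^{-1}D^TC^{-1}A.\tag{5}$$

The *computable generalized Jacobian* of $y_\alpha$ at $x$ is

$$\partial_Cy_\alpha(x):=\{G_J(x)\mid J\in\mathcal B(x)\},$$

cf. [8, (18) and (24)]. Formula (5) will be used only through the following observation.

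**Lemma 3.4** *Let $J\in\mathcal B(x)$ and $d,u\in\mathbb R^n$. Then $u=G_J(x)d$ if and only if $\phi_J'(z_J(x))(d,u,\mu)=0$ for some $\mu\in\mathbb R^{|J|}$.*

**Proof.** By (4), the last equation says that $u=C^{-1}(Ad-D\mu)$ and $D^Tu=0$. Given the first of these conditions, the second is equivalent to $\mu=(D^TC^{-1}D)^{-1}D^TC^{-1}Ad$. Substituting this $\mu$ gives (5). □

In [8], the elements of $\partial_Cy_\alpha(x)$ are introduced as Jacobians of the $y$-components of smooth solutions of $\phi_J=0$ through $z_J(x)$. By the chain rule and Lemma 3.4, such a Jacobian equals $G_J(x)$. The two definitions thus give the same matrices.

## 4 Local Convergence of Newton's Method

The method of [8] for the equation $y_\alpha(x)-x=0$ is

$$x^{k+1}=x^k-\big(G_{J_k}(x^k)-I\big)^{-1}\big(y_\alpha(x^k)-x^k\big),\tag{6}$$

where $J_k\in\mathcal B(x^k)$ is arbitrary.

To state the second-order condition of [8], let $M(x,y)$ be the $n\times n$ matrix whose $(\nu,\kappa)$ block is $\nabla^2_{x^\nu x^\kappa}\theta_\nu(y^\nu,x^{-\nu})$. At a NoE $x^*$, the condition reads as follows.

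**Assumption 4.1** *For all $J\in\mathcal B(x^*)$ and $\lambda\in\mathcal M(x^*)$,*

$$d^T\Big(M(x^*,x^*)+\sum_{i\in J}\lambda_i\nabla^2g_i(x^*)\Big)d\ne0\qquad\text{whenever } d\neq0\text{ and }\nabla g_J(x^*)^Td=0.$$

Differentiating (1) gives $p'_x+p'_y=M$. Hence, on directions whose first two components agree, the derivative (4) reduces to

$$\phi_J'(z)(d,d,\mu)=K_J(z)\begin{pmatrix}d\\ \mu\end{pmatrix},\qquad K_J(z):=\begin{pmatrix}M(x,y)+\sum_{i\in J}\lambda_i\nabla^2g_i(y)&\nabla g_J(y)\\ \nabla g_J(y)^T&0\end{pmatrix}.\tag{7}$$

We can now prove [8, Theorem 4.5].

**Theorem 4.2** *Under Assumption 2.1, let $x^*$ be a NoE at which the CRCQ and Assumption 4.1 hold. Then $x^*$ has a neighbourhood such that, for every $x^0$ in it and every choice of the sets $J_k\in\mathcal B(x^k)$, the iteration (6) is well defined and converges Q-superlinearly to $x^*$. If the second derivatives of all $\theta_\nu$ and $g_i$ are Lipschitz continuous near $x^*$, the convergence is Q-quadratic.*

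**Proof.** For $x$ near $x^*$, the CRCQ holds at $y_\alpha(x)$ by Lemma 2.2, so $\mathcal B(x)\neq\emptyset$ by Lemma 3.2. There are finitely many index sets, so the only ones that occur near $x^*$ are those $J$ for which $x^*$ lies in the closure of $S_J$. Fix such a $J$ and let $x\in S_J$ be close to $x^*$. By Lemma 3.3, $J\in\mathcal B(x^*)$, and the points

$$z=(x,y,\lambda):=z_J(x),\qquad z^*=(x^*,x^*,\lambda^*):=z_J(x^*)$$

satisfy

$$\phi_J(z)=\phi_J(z^*)=0,\qquad\|z-z^*\|=O(\|x-x^*\|).\tag{8}$$

*The step is well defined.* Suppose that $K_J(z^*)(d,\mu)=0$. The second block row gives $\nabla g_J(x^*)^Td=0$. Multiplying the first block row by $d^T$ and applying Assumption 4.1 with $\lambda^*\in\mathcal M(x^*)$ yields $d=0$. Then $\mu=0$ because $\nabla g_J(x^*)$ has full column rank. Thus $K_J(z^*)$ is nonsingular, and by continuity $K_J(z)^{-1}$ exists and is bounded for $x\in S_J$ near $x^*$.

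If $G_J(x)d=d$, then Lemma 3.4 and (7) give $K_J(z)(d,\mu)=0$ for some $\mu$, so $d=0$. Hence $G_J(x)-I$ is nonsingular.

*The error identity.* The new iterate $x^+:=x-(G_J(x)-I)^{-1}(y-x)$ satisfies

$$x^+-y=G_J(x)(x^+-x).$$

By Lemma 3.4, there is a vector $\lambda^+$ such that $z^+:=(x^+,x^+,\lambda^+)$ satisfies $\phi_J'(z)(z^+-z)=0$. The first two components of $z^+-z^*$ agree, so (7) gives

$$\begin{aligned}K_J(z)\begin{pmatrix}x^+-x^*\\ \lambda^+-\lambda^*\end{pmatrix}&=\phi_J'(z)(z^+-z^*)=\phi_J'(z)(z-z^*)\\&=\int_0^1\Big[\phi_J'(z)-\phi_J'\big(z^*+t(z-z^*)\big)\Big](z-z^*)\,dt.\end{aligned}\tag{9}$$

The last equality holds because the subtracted term integrates to $\phi_J(z)-\phi_J(z^*)=0$.

*The rate.* Since $\phi_J'$ is continuous, the integral in (9) is $o(\|z-z^*\|)$. Under the Lipschitz hypothesis, (4) shows that $\phi_J'$ is Lipschitz continuous near $z^*$, and the integral is $O(\|z-z^*\|^2)$. By (8) and the boundedness of $K_J(z)^{-1}$, we obtain

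$$\|x^+-x^*\|=o(\|x-x^*\|)\qquad\text{and}\qquad\|x^+-x^*\|=O(\|x-x^*\|^2),\tag{10}$$

respectively. These estimates are uniform over the finitely many $J$. In particular, there is a ball around $x^*$ on which every admissible step is defined and satisfies $\|x^+-x^*\|\le\frac12\|x-x^*\|$. An iteration started in this ball stays in it and converges to $x^*$, at the rate given by (10). □

The same identity explains the one-step convergence for quadratic games. The following statement includes [8, Proposition 4.6], where the constant matrix $M$ is assumed to be positive definite.

**Proposition 4.3** *In addition to Assumption 2.1, let each $\theta_\nu$ be a polynomial of degree at most two and each $g_i$ be affine. If $x^*$ is a NoE that satisfies Assumption 4.1, then (6) gives $x^1=x^*$ for every $x^0$ sufficiently close to $x^*$.*

**Proof.** Affine constraints satisfy the CRCQ, so the preceding proof applies. Each $\phi_J$ is affine, and hence the integral in (9) vanishes. □

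## 5 Final Remarks

The proof above keeps one limit argument from [8]. It is the part of Lemma 3.3 showing that an index set which is admissible arbitrarily close to $x^*$ is admissible at $x^*$. This corresponds to [8, Lemma 3.5(b)] and goes back to Pang and Ralph [14]. The explicit multiplier formula shortens it and gives the error bound in (8) at the same time.

The construction of the implicit functions [8, Lemma 3.4(a)] and their identification with $y_\alpha$ [8, Lemma 3.5(c)] are no longer needed. The approximation result [8, Lemma 4.4] and the appeal to nonsmooth Newton theory are replaced by identity (9). In particular, we never have to study how the matrix (5) varies with $x$. Lemmas 2.2 and 3.2 take the place of the theorems of Hogan and Janin. The longer argument in [8] does establish an additional fact, the piecewise smoothness of $y_\alpha$, which we neither prove nor use.
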